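# Near-Minimax Hierarchical Federated Learning on Arbitrary Trees with Scale-Matched Gradient Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical federated learning (HFL) trains a model over a tree whose levels aggregate at different rates. For non-convex losses and arbitrarily heterogeneous data, Fang et al. analyzed multi-timescale gradient correction (MTGC) on two levels. We determine the best possible rate on every tree, up to logarithms and the square of the depth. The client weights, the nested aggregation periods and the Hessian similarity at each node are all arbitrary, and the similarity condition may be vacuous. The upper bound comes from an algorithm that refreshes each correction term on a timescale matched to its curvature and noise. The lower bound holds for all zero-respecting algorithms. Under the assumptions of MTGC alone, we obtain a logarithm-free bound at any depth that is never worse in order and can have a polynomially smaller leading term. For regular trees we give the optimal rate in closed form.

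## 1 Introduction

In HFL, clients reach the central server through intermediate aggregators. In the two-level system of Fang et al. [1], group $j\in\{1,\dots,N\}$ has $n_j$ clients and aggregates every $H$ local steps. The server aggregates every $E$ group rounds. After $T$ global rounds, MTGC bounds the expected squared gradient norm at a random iterate by

$$
\mathcal O\left(\sqrt{\frac{L\mathcal F_0\sigma^2}{\tilde N\,TEH}}+\Big(\frac{L\mathcal F_0\sigma}{T}\Big)^{2/3}+\frac{L\mathcal F_0}{T}\right),\qquad \frac1{\tilde N}=\frac1{N^2}\sum_{j=1}^N\frac1{n_j}. \tag{1}
$$

Here $L$ is the smoothness constant, $\sigma^2$ the gradient variance and $\mathcal F_0$ the initial suboptimality [1, Theorem 4.1 and Corollary 4.1]. That paper leaves the analysis of deeper hierarchies open.

**Fundamental challenges.** A small subtree communicates often, but its gradients are noisy and its loss may differ from the global loss. A large subtree is accurate but slow. On an irregular tree, different branches meet this trade-off at different timescales. This leads to the following question:

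> *For a given tree, with given weights, periods and heterogeneity, what is the best convergence rate an algorithm can attain?*

### 1.1 Contributions

- We introduce scale-matched gradient correction (SMGC) and analyze it on trees of any depth, without bounding gradient dissimilarity (Theorem 4.1).
- We identify a quantity $\mathcal R$, computable by convex programming, that is the minimax rate up to logarithms and the squared depth (Theorem 4.2). This is the main result.
- We derive explicit improvements of (1) with no logarithmic loss. They reduce the leading term when groups are unbalanced (Corollary 4.1). Under Hessian similarity they reduce $L\mathcal F_0/T$ to as little as $L\mathcal F_0/(TEH)$ (Corollary 4.2).

### 1.2 Related Works

**Algorithms for conventional FL.** SCAFFOLD [2] corrects client drift with control variates. Minibatch SGD and the momentum methods of [3] already avoid the middle term of (1), so removing that term is not in itself new. On a star with Hessian similarity $\delta$ and $K$ local steps, the noiseless rate $(L/K+\delta)\mathcal F_0/T$ is known [4, 5]. Tovmasyan et al. [6] recently obtained it for a SCAFFOLD variant and also treated stochastic gradients. We borrow from these works the use of one client to carry the iterates.

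**Hierarchical FL.** MTGC [1] is the closest work. Analyses such as [7, 8] assume bounded gradient dissimilarity within and across groups.

**Gradient correction.** Telescoping estimators with separately budgeted terms appear in nested variance reduction [9] and multilevel Monte Carlo [10]. LAG [11] refreshes slowly changing gradients less often. The trade-off that defines our rate is a constrained version of Peetre's $K$-functional [12].

**Lower bounds.** We build on zero-chains [13], on oracles that hide the next coordinate [14], and on splitting a chain among machines [15]. For convex problems on a star with identical clients, the better of an accelerated minibatch method and an accelerated single-machine method is nearly optimal [16]. Tyurin and Richtárik [17] treat non-convex problems on general networks, and their homogeneous rate also minimizes over a pivot worker. They assume either identical losses or smoothness of the average loss only. To our knowledge, no earlier bound accounts jointly for a hierarchy, client weights and node-wise similarity.

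## 2 Background and Motivation

### 2.1 Problem Setup: Hierarchical FL

Consider a rooted tree of depth $M\ge1$. Its $n$ leaves are clients and its other nodes are aggregators. Client $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$ and a weight $w_i>0$, with $\sum_iw_i=1$. For a node $u$, let $\mathcal C_u$ be the set of clients in its subtree, and put

$$
W_u=\sum_{i\in\mathcal C_u}w_i,\qquad f_u=\frac1{W_u}\sum_{i\in\mathcal C_u}w_iF_i .
$$

The objective is $f=\sum_iw_iF_i$. We write $\tilde N=1/\|w\|^2$. Norms without a subscript are Euclidean.

Training lasts $S$ steps, and each client may draw one stochastic gradient per step. Clients have period $1$. Each aggregator $u$ has a period $P_u$ that is a multiple of its children's periods. After every step divisible by $P_u$, the clients of $\mathcal C_u$ may exchange messages through $u$. The root has period $P$, and $S=TP$ for an integer $T$.

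The system of [1] has $M=2$, weights $1/(Nn_j)$, and periods $H$ and $EH$.

### 2.2 Limitation of Existing Works

The last term of (1) does not decrease with $E$ or $H$, even if all clients are identical. Its first term can be dictated by one small group, since $\tilde N\le N^2\min_jn_j$. Minibatch SGD has both of these terms. Thus (1) does not show when intermediate aggregation helps.

## 3 Algorithm

### 3.1 Intuition: Matching Corrections to Timescales

For $c\in\mathbb R^n$ write $F_c=\sum_ic_iF_i$. Any decomposition $w=\sum_kb^k$ gives $\nabla f=\sum_k\nabla F_{b^k}$. A term with small curvature can be refreshed rarely. It can then involve distant clients and average many samples.

For a client $v$ and $\tau>1$, let $\mathcal C_v(\tau)=\mathcal C_u$, where $u$ is the highest node on the path from $v$ to the root with $P_u<\tau$. Put $\mathcal C_v(1)=\emptyset$. The clients in $\mathcal C_v(\tau)$ have an exchange with $v$ during any $\tau$ consecutive steps.

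### 3.2 Scale-Matched Gradient Correction (SMGC)

A *plan* consists of a leader client $v$ and finitely many triples $(b^k,\tau_k,q_k)$. Here $b^k\in\mathbb R^n$, and $\tau_k,q_k\in\{1,2,4,\dots\}$. We require

$$
\sum_kb^k=w,\qquad \operatorname{supp}b^k\subseteq\mathcal C_v(\tau_k),\qquad \frac{q_k}2\le\tau_k\le\frac S8,\qquad \sum_{k:\,b^k_i\ne0}\frac1{q_k}\le1\quad\forall i. \tag{2}
$$

Client $i$ reserves one residue class of steps modulo $q_k$ for each term with $b_i^k\neq0$. By the last condition, choosing these classes greedily in increasing order of $q_k$ keeps them disjoint.

**Algorithm 1 (SMGC).** The inputs are a plan, an initial model $x^0$ and a learning rate $\gamma$. Let $x^s$ be the leader's model after $s$ steps.

1. Each term $k$ runs consecutive cycles of $4\tau_k$ steps, in parallel with the other terms.
   - In the first $\tau_k$ steps, the leader sends the model it held at the start of the cycle to the clients in $\operatorname{supp}b^k$.
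   - In the next $2\tau_k$ steps, each such client $i$ uses its reserved steps to compute the average $\bar g_i$ of $2\tau_k/q_k$ stochastic gradients at that model.
   - In the last $\tau_k$ steps, the sum $\sum_ib_i^k\bar g_i$ is returned to the leader.
2. Let $s_0=4\max_k\tau_k$, and keep $x^s=x^0$ for $s\le s_0$. For $s_0\le s<S$, set $x^{s+1}=x^s-\gamma d^s$. Here $d^s$ adds up the results of the latest completed cycle of every term.
3. Output $\hat x=x^s$, with $s$ uniform in $\{s_0,\dots,S-1\}$.

Terms with equal $\tau_k$ can share messages. A link from an aggregator $u$ to a child carries only terms with $\tau_k>P_u$. It therefore carries $\mathcal O(1)$ vectors per period of $u$ on average.

### 3.3 Connection with MTGC

MTGC is built on the identity $f=F_i+(f_j-F_i)+(f-f_j)$, with one timescale per level. This is one possible decomposition of $w$. SMGC also chooses the coefficients and timescales, and it follows a single trajectory instead of averaging local models.

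## 4 Convergence Analysis

The first two assumptions are the smoothness and variance conditions of [1]. Throughout, $L,\sigma,\mathcal F_0>0$ and $f(x^0)-\inf f\le\mathcal F_0$.

**Assumption 1.** Each $F_i$ is $L$-smooth, that is, $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** A query of client $i$ at $x$ returns $g_i(x,\xi)$ for a fresh independent sample $\xi$, with $\mathbb Eg_i(x,\xi)=\nabla F_i(x)$ and $\mathbb E\|g_i(x,\xi)-\nabla F_i(x)\|^2\le\sigma^2$.

**Assumption 3.** Each aggregator $u$ has a constant $\delta_u\in[0,2L]$ such that $f_{u'}-f_{u''}$ is $\delta_u$-smooth for all children $u',u''$ of $u$.

Assumption 1 implies Assumption 3 with $\delta_u=2L$, so no instance of [1] is excluded. Gradient dissimilarity can be arbitrarily large even when every $\delta_u=0$.

For $a\in\mathbb R^n$ let $\bar a_u=W_u^{-1}\sum_{i\in\mathcal C_u}w_ia_i$. Define

$$
\mathcal A=\big\{a:\ \|a\|_\infty\le L,\ \ |\bar a_{u'}-\bar a_{u''}|\le\delta_u\text{ for all children }u',u''\text{ of every }u\big\},
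$$

and the seminorm $\|c\|_{\mathcal A}=\max_{a\in\mathcal A}\langle c,a\rangle$. It bounds the smoothness of $F_c$ (Lemma A.1), and $\|w\|_{\mathcal A}=L$. All proofs are in Appendix A, and all hidden constants are absolute.

**Theorem 4.1.** *Let Assumptions 1–3 hold. For any plan, put $\Lambda=\sum_k\tau_k\|b^k\|_{\mathcal A}$. Then SMGC with $\gamma=1/(16\Lambda)$ satisfies*

$$
\mathbb E\|\nabla f(\hat x)\|^2\le\sum_k\left(64\,\frac{\mathcal F_0\tau_k}{S}\|b^k\|_{\mathcal A}+\frac{q_k\sigma^2}{\tau_k}\|b^k\|^2\right). \tag{3}
$$

To optimize the plan, let $\mathcal T=\{1,2,4,\dots\}\cap[1,S]$ and define

$$
\mathcal E_v(\tau)=\min_{\operatorname{supp}c\,\subseteq\,\mathcal C_v(\tau)}\left\{\frac{\mathcal F_0\tau}{S}\|w-c\|_{\mathcal A}+\frac{\sigma^2}{\tau}\|c\|^2\right\}. \tag{4}
$$

This measures how well the clients that $v$ can reach within $\tau$ steps can stand in for the whole system. Set

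$$
\mathcal E=\min_v\max_{\tau\in\mathcal T}\mathcal E_v(\tau),\qquad \mathcal R=\mathcal E+\mathcal B,\qquad \mathcal B=\min\Big\{L\mathcal F_0,\frac{\sigma^2}{\tilde NS}\Big\}.
$$

By *tuned SMGC* we mean Algorithm 1 with a plan chosen from the problem constants, or returning $x^0$ when that has the better guarantee.

An algorithm started at $x^0=0$ is *zero-respecting* if each query uses only coordinates that were nonzero in some oracle answer that could have reached the querying client. Its output may use any coordinate that was nonzero in some answer. This class contains every method that forms linear combinations of stochastic gradients, including SMGC.

**Theorem 4.2 (main result).** *Fix any tree, weights, periods and constants $\delta_u,L,\sigma,\mathcal F_0$, and let $T\ge16$.*

*(a) On every instance satisfying Assumptions 1–3, tuned SMGC has*
$$\mathbb E\|\nabla f(\hat x)\|^2=\mathcal O(\mathcal R\log^2S).$$

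*(b) There is an instance satisfying Assumptions 1–3, in a suitable dimension and with $f(0)-\inf f\le\mathcal F_0$, on which every zero-respecting algorithm has*
$$\mathbb E\|\nabla f(\hat x)\|^2=\Omega\left(\frac{\mathcal R}{M^2\log^2(2nS)}\right).$$

If periods strictly increase toward the root, then $M\le\log_2S$ and the whole gap is polylogarithmic.

The difficulty in (b) is the order $\min_v\max_\tau$. Different leaders are slowed at different timescales. A direct sum of hard problems does not capture this, because each could be solved in a different branch. We first use duality to find a short list of obstacles for each timescale. We then interleave all of them in a single chain whose links have unequal lengths.

**Corollary 4.1 (unbalanced systems).** *Let $T\ge16$.*

*(a) On every tree, under Assumptions 1 and 2 alone, tuned SMGC attains*
$$
\mathcal O\left(\sqrt{\frac{L\mathcal F_0\sigma^2}{S}}\sum_iw_i^{3/2}+\mathcal B+\frac{L\mathcal F_0}{T}\right).
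$$

*(b) In the two-level system of [1], with similarity $\delta_0$ at the root, it also attains*
$$
\mathcal O\left(\sqrt{\frac{L\mathcal F_0\sigma^2}{nS}}+\sqrt{\frac{\delta_0\mathcal F_0\sigma^2}{\tilde NS}}+\mathcal B+\frac{L\mathcal F_0}{T}\right).
$$

Call a system *regular* if its weights are uniform, all clients have depth $M$, and all aggregators of depth $m$ share a period $P_m$, a constant $\delta_m$ and a number of children, which is at least two. Let $\nu_m$ be the number of clients below a node of depth $m$. Put $T_m=S/P_m$, with $P_M=1$.

**Corollary 4.2 (regular systems).** *For a regular system with $T\ge16$, tuned SMGC attains a constant multiple of*

$$
\sum_{m=0}^{M-1}\frac{\delta_m\mathcal F_0}{T_m}+\min_{0\le\ell\le M}\left\{\frac{L\mathcal F_0}{T_\ell}+\sqrt{\frac{L\mathcal F_0\sigma^2}{\nu_\ell S}}\right\}. \tag{5}
$$

*Conversely, the minimum of (5) and $L\mathcal F_0$ is $\mathcal O(M\mathcal R)$.*

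**Discussions.** Cauchy–Schwarz gives $\sum_iw_i^{3/2}\le\tilde N^{-1/2}$. Also $\mathcal B\le\sqrt{L\mathcal F_0\sigma^2/(\tilde NS)}$. Hence Corollary 4.1(a) is never worse in order than (1) or minibatch SGD. For $T<16$, returning $x^0$ already attains (1).

If one group has a single client and the others have $N^2$ each, then $\sum_iw_i^{3/2}\le2N^{-3/2}$ while $\tilde N^{-1/2}\ge N^{-1}$. The leading term falls by a factor of at least $\sqrt N/2$. With sufficiently similar groups, part (b) replaces $\tilde N$ in the leading term by the actual number of clients. That gain is unbounded even for $N=2$.

Formula (5) shows that dissimilarity at each level is divided by the number of aggregations at that level. For example, take two levels with $\delta_0=L/(EH)$, $\delta_1=L/H$ and $\sigma^2\le L\mathcal F_0/S$:

| Method | Order of the guarantee |
|---|---|
| MTGC [1] or minibatch SGD | $L\mathcal F_0/T$ |
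| Noiseless star bound [4–6], applied to clients | $L\mathcal F_0/(TH)$ |
| Noiseless star bound [4–6], applied to groups | $L\mathcal F_0/(TE)$ |
| SMGC | $L\mathcal F_0/(TEH)$ |

## 5 Conclusion and Limitation

We characterized the rate of non-convex HFL on every tree and improved the guarantee of [1]. The improvement uses a new algorithm, which needs the problem constants for tuning and has not been tested experimentally. The general bounds differ by a factor $\mathcal O(M^2\log^4(2nS))$. The lower bound is proved for zero-respecting algorithms and general unbiased oracles.

## Appendix A: Proof of the Main Results

### A.1 Preliminaries

Smoothness gives $\|\nabla f(x^0)\|^2\le2L\mathcal F_0$, which is the guarantee for returning $x^0$.

Let $\tau_+$ be the largest power of two not exceeding $S/8$. If $T\ge16$, then $\tau_+>S/16\ge P$, so $\mathcal C_v(\tau_+)$ contains all clients.

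We use the minimax theorem [18] in the following form. If a continuous function is concave in $a$ on a compact convex set and convex in $c$ on a linear space, then $\inf_c\max_a=\max_a\inf_c$.

**Lemma A.1.** *Under Assumptions 1 and 3, $F_c$ is $\|c\|_{\mathcal A}$-smooth.*

*Proof.* Fix $x\ne y$ and a unit vector $e$. Put $a_i=\langle e,\nabla F_i(x)-\nabla F_i(y)\rangle/\|x-y\|$. The assumptions give $a\in\mathcal A$. Hence
$$\langle e,\nabla F_c(x)-\nabla F_c(y)\rangle=\langle c,a\rangle\|x-y\|\le\|c\|_{\mathcal A}\|x-y\|.\qquad\square$$

### A.2 Proofs of Theorems 4.1 and 4.2

The lower bound uses two lemmas, proved in Section A.4. Call $\alpha\in\mathbb R^n$ a *profile* if $\langle w,\alpha\rangle=1$. Let $\operatorname{prog}(x)$ be the largest index of a nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$. Let $Q_u$ be the period of the parent of $u$, and put $Q_u=S$ for the root.

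**Lemma A.2 (a chain with unequal links).** *Let $\eta>0$. For $j=1,\dots,D$, let link $j$ have a profile $\alpha^j$ and a strength $\lambda_j>0$ with $80\lambda_j\alpha^j\in\mathcal A$. There is an instance on $\mathbb R^D$ satisfying Assumptions 1–3, with $\xi$ uniform on $[0,1]$, such that:*

1. *$f(0)-\inf f\le5\eta^2\sum_j\lambda_j^{-1}$.*
2. *$\|\nabla f(x)\|\ge\eta$ whenever $x_D=0$.*
3. *If $\operatorname{prog}(x)<j$, then $\operatorname{prog}(g_i(x,\xi))\le j$, with equality only if $\xi\le(\eta\alpha_i^j/\sigma)^2$.*

**Lemma A.3 (few profiles slow every branch).** *Suppose $\mathcal E>L\mathcal F_0/S$, and put $\kappa_\tau=\mathcal ES/(\mathcal F_0\tau)$. There is a set $\mathcal U$ of nodes whose client sets partition the clients, with scales $\tau_u\in\mathcal T$ satisfying $\tau_u\le Q_u$. For each scale $\tau$ that occurs there is a list $\mathcal L_\tau$ of at most $3M$ profiles, such that:*

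1. *$\kappa_\tau\alpha\in12M\mathcal A$ for every $\alpha\in\mathcal L_\tau$.*
2. *Each $u\in\mathcal U$ has a profile $\alpha^{(u)}\in\mathcal L_{\tau_u}$ with $\sum_{i\in\mathcal C_u}(\alpha_i^{(u)})^2\le16\sigma^2/(\tau_u\mathcal E)$.*

#### A.2.1 Proof of Theorem 4.1

Sums over $s$ range over $s_0\le s<S$ and have $J\ge S/2$ terms. Put $d^s=0$ for $s<s_0$. Since $\Lambda\ge\|w\|_{\mathcal A}=L$, we have $\gamma L\le1/2$. Smoothness then gives

$$
f(x^{s+1})\le f(x^s)-\frac\gamma2\|\nabla f(x^s)\|^2-\frac\gamma4\|d^s\|^2+\frac\gamma2\|d^s-\nabla f(x^s)\|^2. \tag{6}
$$

Write $d^s-\nabla f(x^s)=e^s+\zeta^s$, where $\zeta^s$ collects the oracle errors and $e^s$ is the error due to stale query points.

Term $k$ was evaluated at an iterate fewer than $8\tau_k$ steps old. By Lemma A.1,
$$\|e^s\|\le\gamma\sum_k\|b^k\|_{\mathcal A}\sum_{h=1}^{8\tau_k}\|d^{s-h}\|.$$
Minkowski's inequality yields
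$$\sum_s\|e^s\|^2\le(8\gamma\Lambda)^2\sum_s\|d^s\|^2=\frac14\sum_s\|d^s\|^2.$$

The errors of distinct oracle calls are martingale differences, so they are orthogonal in $L^2$. Their coefficients in $\zeta^s$ are deterministic. Therefore
$$\mathbb E\|\zeta^s\|^2\le\sum_k\frac{q_k\sigma^2\|b^k\|^2}{2\tau_k}.$$

Sum (6), use $\|e^s+\zeta^s\|^2\le2\|e^s\|^2+2\|\zeta^s\|^2$, and take expectations. The terms in $\|d^s\|^2$ cancel, leaving

$$
\frac1J\sum_s\mathbb E\|\nabla f(x^s)\|^2\le\frac{2\mathcal F_0}{\gamma J}+\sum_k\frac{q_k\sigma^2}{\tau_k}\|b^k\|^2 .
$$

Since $2/(\gamma J)\le64\Lambda/S$, this proves (3). $\square$

#### A.2.2 Proof of Theorem 4.2(a)

If $\mathcal B=L\mathcal F_0$, return $x^0$. Otherwise let $v$ attain $\mathcal E$, write $\tau_+=2^K$, and put $\tau_k=2^k$.

For $0\le k<K$ let $c^k$ attain (4) at $\tau_k$. In particular $c^0=0$. Set $c^K=w$ and $b^k=c^k-c^{k-1}$ for $1\le k\le K$. Let $\hat K$ be the power of two in $[2K,4K)$, and set $q_k=\min\{2^{k+1},\hat K\}$. The sets $\mathcal C_v(\tau_k)$ are nested and $\sum_k1/q_k\le\frac12+\frac12$, so (2) holds.

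For $k<K$, the triangle inequality and (4) give

$$
\tau_k\|b^k\|_{\mathcal A}\le\tau_k\|w-c^k\|_{\mathcal A}+2\tau_{k-1}\|w-c^{k-1}\|_{\mathcal A}\le\frac{3\mathcal ES}{\mathcal F_0},
$$

$$
\frac{\sigma^2\|b^k\|^2}{\tau_k}\le\frac{2\sigma^2\|c^k\|^2}{\tau_k}+\frac{\sigma^2\|c^{k-1}\|^2}{\tau_{k-1}}\le3\mathcal E .
$$

For $k=K$ the first bound still holds, and the second holds with $\mathcal E+32\mathcal B$ on the right. Thus (3) is at most $192K\mathcal E+4K(3K\mathcal E+32\mathcal B)=\mathcal O(\mathcal R\log^2S)$. $\square$

#### A.2.3 Proof of Theorem 4.2(b)

It suffices to give one instance for $\mathcal B$ and one for $\mathcal E$, and to use the instance for the larger summand.

**Part I (the term $\mathcal B$).** On $\mathbb R^n$ let
$$F_i(x)=\frac L2\|x\|^2-\beta x_i,\qquad \beta^2=\min\Big\{\frac{\sigma^2}{2S},\,2L\mathcal F_0\tilde N\Big\}.$$
Differences of these losses are linear, so Assumption 3 holds. The initial gap is $\beta^2/(2L\tilde N)\le\mathcal F_0$.

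Let $g_i=Lx-2S\beta z\,\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector and $z$ is Bernoulli with mean $1/(2S)$. This oracle is unbiased, with variance at most $2S\beta^2\le\sigma^2$. With probability at least $1/2$, client $i$ never draws $z=1$, and then $\hat x_i=0$. Hence $\mathbb E\|\nabla f(\hat x)\|^2\ge\beta^2\|w\|^2/2\ge\mathcal B/4$.

**Part II (the term $\mathcal E$).** Since $\mathcal E_v(1)=L\mathcal F_0/S$, we have $\mathcal E\ge L\mathcal F_0/S$. If equality holds, apply Lemma A.2 with $D=S+1$, $\alpha^j=\mathbf 1$, $\lambda_j=L/80$ and $\eta^2=L\mathcal F_0/(400(S+1))$. Each step reveals at most one new coordinate. So $\hat x_D=0$ and $\|\nabla f(\hat x)\|^2\ge\eta^2\ge\mathcal E/800$.

Now suppose $\mathcal E>L\mathcal F_0/S$, and take the objects of Lemma A.3.

*The instance.* Set

$$
\rho=\lceil\ln(nS)\rceil+3,\qquad \eta^2=\frac{\mathcal E}{57600\,M^2\rho\,|\mathcal T|}.
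$$

Go through the positions $t=1,\dots,4\rho S$ in order. At position $t$, for every occurring scale $\tau$ that divides $t$, append one link for each profile in $\mathcal L_\tau$. Give these links strength $\kappa_\tau/(960M)$. By Lemma A.3(1), Lemma A.2 applies to the resulting chain. Its initial gap is at most

$$
5\eta^2\sum_{\tau\in\mathcal T}\frac{4\rho S}{\tau}\cdot3M\cdot\frac{960M\mathcal F_0\tau}{\mathcal ES}=\mathcal F_0 .
$$

*A good event.* Draw the samples $\xi_{i,s}$ for all clients and steps in advance. For $u\in\mathcal U$ and $i\in\mathcal C_u$, call $(i,s)$ *lucky* if $\xi_{i,s}\le(\eta\alpha_i^{(u)}/\sigma)^2$.

Let $X$ count the lucky pairs of $\mathcal C_u$ in a given interval of $\tau_u$ steps. It is a sum of independent indicators with mean at most $16\eta^2/\mathcal E\le1$. Hence $\Pr(X\ge\rho)\le e^{-\rho}\mathbb Ee^X\le e^{e-1-\rho}$. There are at most $nS$ choices of a node and an interval. With probability at least $1-e^{e-4}>1/2$, all these counts are below $\rho$. Assume this event.

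*Progress of an isolated branch.* Let the frontier of $u\in\mathcal U$ be the largest value of $\operatorname{prog}$ among answers available to clients in $\mathcal C_u$. Its position is the position of the link with that index, and is initially zero.

Between consecutive multiples of $Q_u$, the set $\mathcal C_u$ receives nothing from outside. Since $\tau_u\le Q_u$, these $Q_u$ steps contain at most $2\rho Q_u/\tau_u$ lucky pairs. By Lemma A.2(3), the frontier advances by at most one link per step, and advancing onto a link with profile $\alpha^{(u)}$ requires a lucky pair in that step.

Such a link occurs at every position divisible by $\tau_u$. Moving from position $t$ to $t'$ therefore passes at least $(t'-t)/\tau_u-1$ of them. It follows that

$$
t'-t\le2\rho Q_u+\tau_u\le3\rho Q_u. \tag{7}
$$

*Progress of the system.* We claim that whenever $Q_u$ divides $s$, the position of $u$ after step $s$ and its exchanges is at most $3\rho s$. We use induction on $s$, the case $s=0$ being clear.

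The claim at $s-Q_u$ and (7) give the bound just before $u$ hears from other branches at step $s$. Suppose it then hears from $u'\in\mathcal U$. The exchange goes through a common proper ancestor whose period divides $s$. So $Q_{u'}$ also divides $s$, and $u'$ satisfies the same bound before the exchange. An exchange only takes maxima of frontiers, which proves the claim.

Every $Q_u$ divides $S$, so all final positions are at most $3\rho S$. The last link has position greater than $4\rho S-S\ge3\rho S$. Thus $\hat x_D=0$ on the good event, and $\mathbb E\|\nabla f(\hat x)\|^2\ge\eta^2/2$. Both $\rho$ and $|\mathcal T|$ are $\mathcal O(\log(2nS))$, which completes the proof. $\square$

### A.3 Proofs of Corollaries 4.1 and 4.2

#### A.3.1 Proof of Corollary 4.1

If $\mathcal B=L\mathcal F_0$, return $x^0$. Otherwise let $\tau_-$ be the least power of two exceeding $P$. Then $\tau_-\le\min\{2P,\tau_+\}$, and every scale in $[\tau_-,\tau_+]$ reaches all clients.

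Consider a term $b\neq0$ with $\|b\|_{\mathcal A}\le\lambda$ and $q\le2$. Put $t=\sigma\|b\|\sqrt{S/(\lambda\mathcal F_0)}$, with $t=\infty$ if $\lambda=0$. Round $t$ down to a power of two and clip it to $[\tau_-,\tau_+]$. The resulting $\tau$ satisfies $\tau\le2P+t$ and $1/\tau\le16/S+2/t$. So this term contributes

$$
\mathcal O\left(\|b\|\sqrt{\frac{\lambda\mathcal F_0\sigma^2}{S}}+\frac{\sigma^2\|b\|^2}{S}+\frac{\lambda\mathcal F_0}{T}\right) \tag{8}
$$

to (3).

For (a), use one term $b^i=w_i\mathbf e_i$ per client, with $q_i=1$ and $\lambda=Lw_i$. Summing (8) gives the claim.

For (b), use $b^1=\mathbf 1/n$ and $b^2=w-b^1$, with $q_1=q_2=2$. Then $\|b^1\|_{\mathcal A}\le L$, $\|b^1\|^2=1/n$ and $\|b^2\|^2=1/\tilde N-1/n$. For $a\in\mathcal A$, both $\langle w,a\rangle$ and $\langle b^1,a\rangle$ are convex combinations of the group averages of $a$. Hence $\|b^2\|_{\mathcal A}\le\delta_0\le2L$. Summing (8) again gives the claim. $\square$

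#### A.3.2 Proof of Corollary 4.2

Let
$$\theta=\min_\ell\max\Big\{P_\ell,\sqrt{\sigma^2S/(\nu_\ell L\mathcal F_0)}\Big\},$$
attained at $\ell^*$. The second summand of (5) lies between $L\mathcal F_0\theta/S$ and twice that value.

**Part I (upper bound).** Let $\tau_1$ be the power of two in $(\theta,2\theta]$. If $\tau_1>S/8$, returning $x^0$ suffices. Otherwise fix any leader, take $\tau_k=2^{k-1}\tau_1$ up to $\tau_+$, and put $q_k=2^k$. Let $c^k$ be the uniform probability vector on $\mathcal C_v(\tau_k)$. With $c^0=0$ and $b^k=c^k-c^{k-1}$, condition (2) holds.

For $k\ge2$, nestedness gives $\|b^k\|^2=\|c^{k-1}\|^2-\|c^k\|^2$. Hence $\sum_k\|b^k\|^2\le2\|c^1\|^2\le2/\nu_{\ell^*}$. The noise part of (3) is at most $4\sigma^2/(\nu_{\ell^*}\tau_1)\le4L\mathcal F_0\theta/S$.

For $a\in\mathcal A$, the averages of $a$ at a node of depth $m$ and at its child differ by at most $\delta_m$. Telescoping along the leader's path gives
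$$\|b^k\|_{\mathcal A}\le\sum_{m:\,\tau_{k-1}\le P_m<\tau_k}\delta_m\qquad(k\ge2).$$
Also $\|b^1\|_{\mathcal A}\le L$. Thus $\Lambda\le2L\theta+2\sum_m\delta_mP_m$, and (3) gives the upper bound.

**Part II (converse).** Fix $v$, and let $\tau$ be the largest power of two not exceeding $\min\{\theta,S\}$. If $\mathcal C_v(\tau)$ is empty, then $\mathcal E_v(\tau)=L\mathcal F_0\tau/S$.

Otherwise it has $\nu_\ell$ clients for some $\ell$ with $P_\ell<\tau\le\theta$. The definition of $\theta$ then forces $\sigma^2/(\nu_\ell\tau)\ge L\mathcal F_0\tau/S$. For a feasible $c$ with $t=\sum_ic_i$, we have $\|w-c\|_{\mathcal A}\ge L|1-t|$ and $\|c\|^2\ge t^2/\nu_\ell$. Since $|1-t|+t^2\ge3/4$, in both cases
$$\mathcal E_v(\tau)\ge\frac{3L\mathcal F_0\min\{\theta,S\}}{8S}.$$

Next fix $m<M$. Define $a$ to be $0$ on the subtree of depth $m+1$ that contains $v$, and $\delta_m/2$ on its siblings. Elsewhere let $a$ equal the resulting average at their parent. Then $a\in\mathcal A$ and $\langle w,a\rangle\ge\delta_m/4$. For the largest power of two $\tau\le P_m$, the vector $a$ vanishes on $\mathcal C_v(\tau)$. Hence $\mathcal E_v(\tau)\ge\delta_m\mathcal F_0/(8T_m)$.

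These $M+1$ bounds hold for every $v$, so each is a lower bound on $\mathcal E$. Adding them proves the converse. $\square$

### A.4 Proofs of Lemmas A.2 and A.3

#### A.4.1 Proof of Lemma A.2

Let $\psi(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$. Let
$$\varphi(t)=\int_{-\infty}^t\min\{1,(2-|z|)_+\}\,dz.$$
Then $0\le\psi'\le3/2$, and $\psi'$ is $6$-Lipschitz. Also $0\le\varphi\le3$, and $\varphi'\in[0,1]$ is $1$-Lipschitz and equals $1$ on $[-1,1]$.

Put $r_j=\eta/\lambda_j$. Since $80\lambda_j=\langle w,80\lambda_j\alpha^j\rangle\le L$, we have $r_j\ge2\eta/L$. Define

$$
\Gamma_j(x)=-\eta r_j\,\psi(x_{j-1}/r_j)\,\varphi(x_j/r_j),
$$

with the factor $\psi$ replaced by $1$ when $j=1$. For $j<D$ define $\chi_j$ by $\chi_j(0)=0$ and

$$
\chi_j'(t)=-\min\Big\{\eta,\ \tfrac L2|t|,\ \tfrac L2(2r_{j+1}-t)_+\Big\}.
$$

These common slopes connect links of different lengths. Set

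$$
F_i(x)=\sum_{j<D}\chi_j(x_j)+\sum_{j\le D}\alpha_i^j\Gamma_j(x),\qquad\text{so that}\qquad f(x)=\sum_{j<D}\chi_j(x_j)+\sum_{j\le D}\Gamma_j(x).
$$

*Smoothness.* Almost everywhere, the Hessian of $\Gamma_j$ in its two variables has entries bounded by $\lambda_j$ times $18$, $3/2$, $3/2$ and $1$. So $\Gamma_j$ is $20\lambda_j$-smooth. Links of equal parity use disjoint variables. Hence $\sum_j\beta_j\Gamma_j$ is $40\max_j|\beta_j|\lambda_j$-smooth for any coefficients $\beta_j$. The common part is $L/2$-smooth and cancels between siblings. The condition $80\lambda_j\alpha^j\in\mathcal A$ now gives Assumptions 1 and 3.

*Property 1.* This follows from $f(0)\le0$, $\Gamma_j\ge-3\eta r_j$ and $\chi_j\ge-2\eta r_{j+1}$.

*Property 2.* Every partial derivative of every summand of $f$ is nonpositive. Let $j$ be the first index below $D$ with $x_j<r_{j+1}$, or $j=D$ if there is none. Then the factor $\psi$ in $\Gamma_j$ equals $1$. If $|x_j|\le2\eta/L$, then $\partial_j\Gamma_j(x)=-\eta$. Otherwise $j<D$, because $x_D=0$, and $\chi_j'(x_j)=-\eta$. In either case $\partial_jf(x)\le-\eta$.

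*Property 3 and the oracle.* Suppose $\operatorname{prog}(x)=j-1<D$. We have $\psi(0)=\psi'(0)=0$, and all common slopes vanish at zero. Therefore $\nabla F_i(x)$ vanishes beyond coordinate $j$, and $|\partial_jF_i(x)|\le\eta|\alpha_i^j|$.

Let $p=\min\{1,(\eta\alpha_i^j/\sigma)^2\}$. As in [14], the oracle returns $\nabla F_i(x)$ with coordinate $j$ multiplied by $\mathbf 1\{\xi\le p\}/p$. If $p=0$, that coordinate is already zero and is left unchanged. If $\operatorname{prog}(x)=D$, the oracle is exact. It is unbiased, and for $p>0$ its variance is at most $(\eta\alpha_i^j)^2(1-p)/p\le\sigma^2$. Property 3 holds by construction. $\square$

#### A.4.2 Proof of Lemma A.3

*The partition.* For each client $v$ choose $\tau\in\mathcal T$ with $\mathcal E_v(\tau)\ge\mathcal E$. Since $\mathcal E>\mathcal E_v(1)$, we have $\tau>1$. So $\mathcal C_v(\tau)=\mathcal C_u$, where $u$ is the highest node on the path of $v$ with $P_u<\tau$. In particular $\tau\le Q_u$.

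Let $\mathcal U$ consist of the chosen nodes that have no chosen proper ancestor. Their client sets partition the clients. Give each $u\in\mathcal U$ one scale $\tau_u$ with which it was chosen.

*Duality.* Fix $u\in\mathcal U$, and write $\tau=\tau_u$, $\beta=\mathcal F_0\tau/S$ and $\mu=\sigma^2/\tau$. Applying the minimax theorem to (4) and minimizing over $c$ gives

$$
\mathcal E\le\max_{a\in\mathcal A}\Big\{\beta\langle w,a\rangle-\frac{\beta^2}{4\mu}\sum_{i\in\mathcal C_u}a_i^2\Big\}.
$$

A maximizer satisfies $\langle w,a\rangle\ge\mathcal E/\beta=\kappa_\tau$ and $\sum_{i\in\mathcal C_u}a_i^2\le4\mu\langle w,a\rangle/\beta$. The profile $h^u=a/\langle w,a\rangle$ therefore satisfies

$$
\kappa_\tau h^u\in\mathcal A,\qquad \sum_{i\in\mathcal C_u}(h_i^u)^2\le\frac{4\sigma^2}{\tau\mathcal E}. \tag{9}
$$

In particular $\kappa_\tau\le L$.

It remains to replace these profiles by a short list. Fix an occurring scale $\tau$, write $\kappa=\kappa_\tau$, and consider the nodes $u\in\mathcal U$ with $\tau_u=\tau$. Let $m_u$ be the weighted average of $h^u$ over $\mathcal C_u$.

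*Nodes with $m_u\ge1/2$.* Define a single vector $\alpha$ as $h^u/m_u$ on each such $\mathcal C_u$, and as $1$ elsewhere. Its average is $1$ at every node not strictly below one of these $u$. So $\alpha$ is a profile. By (9), $\kappa\alpha\in2\mathcal A$, and property 2 holds for all these nodes at once.

*Nodes with $m_u<1/2$.* Call a child $y'$ of an aggregator $y$ *removable* if

$$
\delta_y\Big(1-\frac{W_{y'}}{W_y}\Big)\ge\frac{\kappa}{2M}.
$$

Every $a\in\mathcal A$ satisfies $|\bar a_y-\bar a_{y'}|\le\delta_y(1-W_{y'}/W_y)$. Along the path from the root to $u$, the average of $\kappa h^u$ falls from $\kappa$ to below $\kappa/2$. The path has at most $M$ edges, so $u$ or one of its ancestors is removable. It thus suffices to construct $2M$ profiles with property 1 such that, for every removable node, one of them vanishes on its clients.

Split the children of each aggregator $y$ into two classes, each of which is a single child or has weight at most $2W_y/3$. If some child has weight at least $W_y/3$, separate it from the rest. Otherwise add children to the first class until its weight reaches $W_y/3$.

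For each depth $m<M$ and each class index, define a vector $\alpha$ as follows. At each aggregator $y$ of depth $m$, let $z_yW_y$ be the total weight of the removable children in that class. Put $\alpha=0$ on their clients and $\alpha=1/(1-z_y)$ on the other clients of $\mathcal C_y$. Put $\alpha=1$ on all remaining clients.

Suppose $z_y>0$. If the class is a single child, removability gives $z_y<1$ and $\kappa/(1-z_y)\le2M\delta_y$. Otherwise $z_y\le2/3$ and $\kappa\le2M\delta_y$. In both cases
$$\frac{\kappa}{1-z_y}\le6M\delta_y\le12ML.$$

The average of $\alpha$ is $1$ at every node of depth at most $m$, and $\alpha$ is constant on each subtree rooted at depth $m+1$. So $\alpha$ is a profile, and sibling averages differ only under aggregators of depth $m$. The last display and $\kappa\le L$ give $\kappa\alpha\in12M\mathcal A$.

Together with the profile from the first case, the list has at most $2M+1\le3M$ profiles. $\square$
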